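# THE LIMITS OF PATH-DRIVEN INDEPENDENCE TESTING: A $K_{3,t}$ DICHOTOMY FOR TESTS CHOSEN FROM THE GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To decide whether a link $X-Y$ is real, PC tries conditioning sets that it reads off an undirected graph containing the true skeleton. The path-driven algorithms PIT and BPIT shorten this list by inspecting the paths of that graph. We determine how short the list can be made, assuming faithfulness and an independence oracle. Let the graph have $N$ nodes, and let $X$ and $Y$ have at most $c$ common neighbors, for a fixed $c\ge1$. On a minor-closed class of graphs, $N^{\mathcal O(\log N)}$ tests suffice if the class excludes some $K_{3,t}$. Otherwise $2^{N-5}$ tests are needed in the worst case, even if arbitrary variables may be tested, as long as the tests are chosen from the graph alone. On graphs of fixed Euler genus $g$, the optimal worst-case number of tests of $X$ against $Y$ is $\Theta(N^{2(c+g)})$, whereas PIT and BPIT can need exponentially many on planar graphs with $c=1$. On general graphs, it is NP-hard to distinguish links for which $N^{\epsilon}$ tests chosen from the graph suffice from links that need $2^{N^{1-\epsilon}}$.

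## 1 INTRODUCTION

Constraint-based structure learning recovers a Bayesian network from conditional independence (CI) tests. Its best-known representative, the PC algorithm (Spirtes et al., 2000), maintains an undirected graph that contains the true skeleton. It keeps a link $X-Y$ only after every subset of the neighbors of $X$, and of $Y$, has failed to separate the two variables. Confirming a single link can therefore take exponentially many tests.

Several methods use the maintained graph to avoid some of these tests. Nodes that lie on no path between $X$ and $Y$ can be ignored (Spirtes et al., 2000; Steck & Tresp, 1999), and small cuts can replace neighborhoods (Abellán et al., 2006). The Path-Driven Independence Testing algorithm, PIT, uses the first idea. Its variant BPIT also blocks some paths without any search, by observing two consecutive nodes on each (Anonymous, n.d.). The strongest guarantee of this kind that we know is due to Ganian et al. (2024), whose algorithm is fixed-parameter tractable in the largest number of edge-disjoint paths between two nodes of the graph. None of these guarantees is subexponential when linearly many disjoint paths join $X$ to $Y$ and all of them can be reached from a common neighbor.

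Known lower bounds do not settle this case. Those of Mokhtarian et al. (2021), Zhang et al. (2024), and Franquesa Monés et al. (2026) hold for all constraint-based algorithms, but they owe their exponential growth to large cliques. Indeed, Franquesa Monés et al. show that polynomially many tests suffice when cliques are bounded, using an algorithm that learns ancestral relations as it goes. This leaves open what the undirected graph itself is worth.

In this paper, we study the smallest list of tests that can be chosen from the graph and is guaranteed to decide a link. For links with a bounded number $c\ge1$ of common neighbors, we prove three results.

1. On minor-closed classes, the worst-case size of the list is either at most quasi-polynomial or $\Theta(2^N)$. The first case holds exactly when some complete bipartite graph $K_{3,t}$ is excluded (Theorem 3).
2. On graphs of fixed Euler genus $g$, the optimal worst-case number of tests of $X$ against $Y$ is $\Theta(N^{2(c+g)})$ (Theorems 2 and 4).
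3. On general graphs, no efficient rule comes within a polynomial of the optimum unless P = NP (Theorem 5).

The upper bounds improve on the worst case of PIT and BPIT exponentially. The lower bounds cover every way of using the undirected graph. They do not cover algorithms that also use orientations learned from earlier answers.

## 2 BACKGROUND

Let $\mathcal X$ be a set of $N$ variables. We assume that their distribution has a *P-map*, a directed acyclic graph (DAG) whose d-separations are exactly its conditional independencies, and that an oracle answers CI tests. Every DAG is the P-map of some distribution (Meek, 1995), so we can argue about DAGs alone.

Each node counts as its own ancestor and descendant. A path in a DAG is *active* given $\mathcal U$ if each of its colliders has a descendant in $\mathcal U$ and none of its other nodes is in $\mathcal U$. Two node sets are *d-separated* by $\mathcal U$ if no active path joins them. The *moral graph* of a DAG is obtained by joining every two nodes with a common child and dropping directions.

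**Lemma 1** *(Lauritzen et al., 1990) For disjoint $\mathcal P,\mathcal Q,\mathcal U$, the set $\mathcal U$ d-separates $\mathcal P$ from $\mathcal Q$ if and only if it separates them in the moral graph of the sub-DAG induced by the ancestors of $\mathcal P\cup\mathcal Q\cup\mathcal U$.*

Throughout, $\mathcal H$ is an undirected graph on $\mathcal X$ that contains the skeleton of the P-map, and $X-Y$ is the link of $\mathcal H$ to be decided. We write $\mathcal C$ for the set of common neighbors of $X$ and $Y$ in $\mathcal H$, and $c=|\mathcal C|$. A *covering path* is a path of $\mathcal H$ from $X$ to $Y$ with at least one interior node. A node set is *connected* if it induces a connected subgraph, and its *components* are those of that subgraph.

A class of graphs is *minor-closed* if it is closed under deleting nodes and edges and contracting edges. A connected graph with $v$ nodes and $e$ edges, drawn without crossings on a surface of *Euler genus* $g$, divides the surface into $f$ regions with
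$$v-e+f\ge 2-g. \tag{1}$$
Equality holds if the drawing is *cellular*, meaning that all regions, then called *faces*, are discs. The Euler genus of a graph is the least $g$ for which it has a drawing. A connected graph has a cellular drawing for this $g$ (Mohar & Thomassen, 2001). Planar graphs have $g=0$.

**Definition 1 (Plan)** *A* plan *is a family of subsets of $\mathcal X\setminus\{X,Y\}$ such that, in every DAG whose skeleton is contained in $\mathcal H$ and lacks the link $X-Y$, some member d-separates $X$ from $Y$. The smallest size of a plan is $\tau$.*

*A* general plan *is a list of tests $\mathcal P\perp\mathcal Q\mid\mathcal U$, on arbitrary disjoint sets, whose answers determine whether the link is present in every DAG with skeleton contained in $\mathcal H$. The smallest size of a general plan is $\tau^*$.*

Clearly $\tau^*\le\tau\le2^{N-2}$. A correct deterministic procedure that tests only $X$ against $Y$ needs at least $\tau$ tests to confirm a real link, even if it is adaptive. All of its answers are "dependent", so it cannot stop before its sets form a plan. A plan for a supergraph of $\mathcal H$ is also a plan for $\mathcal H$. Hence a lower bound for the true skeleton applies to every intermediate graph of an edge-deleting algorithm.

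With the graph held fixed, PC, PIT, and BPIT each prescribe a family of conditioning sets. The three families coincide in the following examples. There, every node other than $X,Y$ lies on a covering path and can be reached from a common neighbor without passing through $X$ or $Y$.

**Example 1** *Start with a triangle $X,Y,Z$. A* leg *at $Z$ is a path $(Z,A_1,B_1,\dots,A_\ell,B_\ell)$ with every $A_i$ adjacent to $X$ and every $B_i$ adjacent to $Y$. Attach two legs. The graph is planar, with $N=4\ell+3$ and $c=1$. The three algorithms try at least $2^{(N-1)/2}$ sets.*

**Example 2** *Take $K_{3,N-3}$ with sides $\{X,V,Z\}$ and $\{Y,A_0,\dots,A_{N-5}\}$, and add the edge $X-Z$. Again $c=1$. The three algorithms try $2^{N-3}+2$ distinct sets.*

## 3 PLANS FROM BARRIERS

### 3.1 THE IDEA

Why is a search needed at all? Two consecutive nodes of a path cannot both be colliders, so observing both blocks the path. This is the blind blocking of BPIT. The only obstacle to observing everything is that the common children of $X$ and $Y$, and their descendants, must stay unobserved. We describe this unknown set in undirected terms.

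**Definition 2 (Trigger set and barrier)** *A* trigger set *is a possibly empty set $\mathcal D\subseteq\mathcal X\setminus\{X,Y\}$ in which every component contains a node of $\mathcal C$. An $(X,Y)$-*barrier *for $\mathcal D$ is a set $\mathcal U\subseteq\mathcal X\setminus\{X,Y\}$ such that*

*(i) $\mathcal U\cap\mathcal D=\emptyset$ and $\mathcal C\setminus\mathcal D\subseteq\mathcal U$;*

*(ii) every covering path that avoids $\mathcal D$, and whose node next to $Y$ is not in $\mathcal C$, has two consecutive interior nodes in $\mathcal U$.*

*A $(Y,X)$-barrier is defined by exchanging $X$ and $Y$.*

**Lemma 2** *A family that contains an $(X,Y)$-barrier and a $(Y,X)$-barrier for every trigger set is a plan.*

There can be exponentially many trigger sets, even in a planar grid. However, one barrier can serve many of them, since it only has to close the gaps that $\mathcal D$ leaves between $X$ and $Y$. The following parameter controls the number of pieces needed to close these gaps.

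**Definition 3 (Trigger width)** *Consider three disjoint sets: a connected set containing $X$, a connected set containing $Y$, and a trigger set. The* trigger width *$w$ is the maximum, over all such triples, of the number of nodes outside the three sets that have a neighbor in each of them.*

A trigger set has at most $c$ components. If $w>c(t-1)$, then $t$ of the counted nodes are adjacent to the same component, which gives a $K_{3,t}$ minor. Thus
$$w\le c(t-1)\quad\text{if $\mathcal H$ has no $K_{3,t}$ minor.} \tag{2}$$

We will show that, once $\mathcal D$ is removed, $w$ paths of a known forest suffice to cut the routes between the two sides. A cut is not yet a barrier, because its nodes may be colliders. We therefore cut again on the smaller side, and repeat. After $\log_2N$ rounds no node is left between the two sides, and every route crosses two consecutive observed nodes. All proofs are in the Appendix.

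### 3.2 THE ALGORITHMS

Algorithm 1 carries out the repeated cutting. It does not know $\mathcal D$, so it branches over all choices in line 5. Line 3 is the blind blocking of BPIT, applied again in each round. Any upper bound on $w$, such as (2), may be used in place of $w$.

---
**Algorithm 1: Grow**

**Input:** A graph $\mathcal H'$ obtained from $\mathcal H$ by deleting edges at $X$ or $Y$; disjoint sets $\mathcal L_0\ni X$ and $\mathcal R_0\ni Y$, each connected in $\mathcal H'$; a set $\mathcal Z\subseteq\mathcal C$ disjoint from both

1. $\mathcal V\leftarrow\mathcal L_0\cup\mathcal R_0$.
2. Repeat lines 3–5 $\lceil\log_2N\rceil$ times.
3. Add to $\mathcal V$ every component of $\mathcal H'-\mathcal V$ that misses $\mathcal Z$.
4. Compute a breadth-first spanning forest of $\mathcal H'-\mathcal V$ with root set $\mathcal Z$.
5. Choose at most $w$ paths of the forest that avoid $\mathcal Z$, and add their nodes to $\mathcal V$.
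6. Return $\mathcal V$.
---

**Lemma 3** *Let $\mathcal D$ be a trigger set disjoint from $\mathcal L_0\cup\mathcal R_0$, with $\mathcal D\cap\mathcal C=\mathcal Z$. Some branch of Algorithm 1 returns a set $\mathcal V$ disjoint from $\mathcal D$ with the following property. Every path from $X$ to $Y$ in $\mathcal H'-\mathcal D$ has an edge with both ends in $\mathcal V$ that lies neither inside $\mathcal L_0$ nor inside $\mathcal R_0$.*

This edge might be the first or last of the path, which is of no use because $X$ and $Y$ cannot be observed. Algorithm 2 resolves this with four calls. Let $\mathcal H_0$ be $\mathcal H$ without the link $X-Y$ and without the edges between $Y$ and $\mathcal C$. By default, a call uses $\mathcal H'=\mathcal H_0$, $\mathcal L_0=\{X\}$, and $\mathcal R_0=\{Y\}$.

To *anchor $X$ at a set $\mathcal V$* in a call, we delete the edges from $X$ to nodes outside $\mathcal V$, and let $\mathcal L_0$ consist of $X$ and its remaining neighbors. Anchoring $Y$ is analogous. The sets $\mathcal L_0$ and $\mathcal R_0$ stay disjoint, because $X$ and $Y$ are nonadjacent and have no common neighbor in $\mathcal H_0$.

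---
**Algorithm 2: The halving plan**

For every $\mathcal Z\subseteq\mathcal C$ and every combination of branches:

1. Obtain $\mathcal V_1$ from Grow with no anchor.
2. Obtain $\mathcal V_2$ from Grow with $X$ anchored at $\mathcal V_1$.
3. Obtain $\mathcal V_3$ from Grow with $Y$ anchored at $\mathcal V_1$.
4. Obtain $\mathcal V_4$ from Grow with both anchored at $\mathcal V_1\cup\mathcal V_2\cup\mathcal V_3$.
5. Output $\big(\mathcal V_1\cup\dots\cup\mathcal V_4\cup(\mathcal C\setminus\mathcal Z)\big)\setminus\{X,Y\}$.

Then repeat everything with $X$ and $Y$ exchanged.

---

On a surface, no halving is needed. We fix one edge cut and describe the relevant part of it by the faces where that part ends. A face is *odd* for an edge set $E$ if its boundary walk traverses edges of $E$ an odd number of times. Components of $\mathcal H$ that do not contain the link play no role, so we take $\mathcal H$ to be connected.

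---
**Algorithm 3: The surface plan**

**Input:** A cellular drawing of $\mathcal H$ on a surface of Euler genus $g$

1. Let $\mathcal K$ be the component of $Y$ after deleting $X$ and all neighbors of $X$ other than $Y$.
2. Let $E_0$ be the set of edges of $\mathcal H$ with exactly one end in $\mathcal K$.
3. For each set of at most $2(c+g)$ faces incident with $E_0$, find all $E\subseteq E_0$ with exactly these odd faces, by solving a linear system modulo 2.
4. For each such $E$, output the set of its ends other than $X$ and $Y$.

Then repeat everything with $X$ and $Y$ exchanged.

---

### 3.3 EXAMPLES

PIT and BPIT treat the two examples alike, but the optimal plans are very different.

**Example 1 (revisited)** *The trigger sets are the empty set and the subpaths through $Z$ of the path formed by the two legs. Their complements in $\mathcal X\setminus\{X,Y\}$ are barriers, so $\tau\le(2\ell+1)^2+1$. For $N=43$, this is 442 tests instead of more than two million. Theorem 2 shows that a quadratic number suffices on every planar graph with $c=1$, however many trigger sets it has.*

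**Example 2 (revisited)** *The sets $\{X\}$, $\{Y,V\}$, and $\{Z\}$ show that $w\ge N-4$. Suppose that $Y\to V\to A_0\to X$ and $X\to Z\leftarrow Y$. Each other $A_j$ may be a common parent of $V$ and $X$, and must then be observed. It may instead be a child of $Z$, and must then be unobserved. So $\tau\ge2^{N-5}$, and no plan is much more than four times shorter than that of PC.*

### 3.4 SOUNDNESS, COMPLETENESS, AND COMPLEXITY

No conditioning set separates the ends of a real link, so any family of sets is sound. Completeness means that the family is a plan.

**Theorem 1** *For every graph and link, Algorithm 2 outputs a plan, and*
$$\tau\le2^{c+1}N^{8w\lceil\log_2N\rceil}.$$

**Theorem 2** *Let $\mathcal H$ have Euler genus at most $g$ and maximum degree $d$, and put $M=\min\{d^2,\,3(N+g)\}$. Algorithm 3 outputs a plan, and*
$$\tau\le2^{g+2}\sum_{i=0}^{2(c+g)}\binom Mi .$$

Given the bound on $w$ or the drawing, each algorithm runs in time equal to its bound times a polynomial. In particular, fix $c$ and $g$, and suppose that $\mathcal H$ has Euler genus at most $g$ and that each of its links has at most $c$ common neighbors. Then $\mathcal O(N^{2(c+g)+1})$ tests, all chosen in advance, recover the whole skeleton.

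## 4 LOWER BOUNDS

We first generalize Example 2 and extend its bound to general plans. Fix an integer $k\ge0$. A *bundle* between two nodes is a set of $k+1$ nodes adjacent to both.

**Lemma 4** *Suppose that $\mathcal H-Y$ contains the following pairwise disjoint objects, with $r\ge1$:*

- *nodes $V_0,\dots,V_r$, where $V_r=X$ and $V_0$ is adjacent to $Y$;*
- *a bundle between $V_{i-1}$ and $V_i$ for each $i=1,\dots,r$;*
- *a connected set $\mathcal D_0$ in which every bundle node has a neighbor, and which contains a node $Z\in\mathcal C$ adjacent to the whole last bundle.*

*Then $\tau^*\ge2^k/r$.*

Together with Theorem 1, this locates the boundary between small and exhaustive plans.

**Theorem 3** *Fix $c\ge1$ and a minor-closed class. Let $T(N)$ be the largest value of $\tau$ over the $N$-node graphs of the class and their links with at most $c$ common neighbors.*

*(i) If the class excludes some $K_{3,t}$, then $T(N)\le2^{c+1}N^{8c(t-1)\lceil\log_2N\rceil}$.*

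*(ii) Otherwise, $2^{N-5}\le T(N)\le2^{N-2}$ for all $N\ge5$.*

*Both statements also hold with $\tau^*$ in place of $\tau$.*

Next, the exponent of Algorithm 3 is optimal among plans.

**Theorem 4** *For all $c\ge1$, $g\ge0$, and $N\ge c+2$, some $N$-node graph of Euler genus at most $g$ has a link with $c$ common neighbors and*
$$\tau\ge\left(\frac{N-c-2}{4(c+g)}\right)^{2(c+g)}.$$
*For fixed $c\ge1$ and $g$, the worst case of $\tau$ is therefore $\Theta(N^{2(c+g)})$.*

Table 1: Worst-case number of conditioning sets for one link, for fixed $c\ge1$, $g$, and $t\ge3$.

| METHOD | PLANAR | EULER GENUS $\le g$ | NO $K_{3,t}$ MINOR | MINOR-CLOSED, CONTAINING EVERY $K_{3,t}$ |
|---|---|---|---|---|
| PC, PIT, BPIT | $2^{\Theta(N)}$ | $2^{\Theta(N)}$ | $2^{\Theta(N)}$ | $\Theta(2^N)$ |
| Optimal plan | $\Theta(N^{2c})$ | $\Theta(N^{2(c+g)})$ | $N^{\mathcal O(\log N)}$ | $\Theta(2^N)$ |

One might still hope for a rule that finds a small plan whenever one exists. The last result rules this out for efficient rules, unless P = NP. An algorithm has *polynomial delay* if it spends polynomial time before its first output, between outputs, and after its last output.

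**Theorem 5** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish links with $\tau\le N^\epsilon$ from links with $\tau^*\ge2^{N^{1-\epsilon}}$, even when $c=1$. Hence, unless P = NP, every deterministic algorithm that lists a general plan with polynomial delay lists superpolynomially many tests on some inputs with $\tau\le N^\epsilon$.*

## 5 CONCLUSION

Blind blocking can do much more than it does in BPIT, which gives it up on every path that a common neighbor can reach. For links with few common neighbors, guessing where the descendants of those neighbors end gives polynomial plans on every fixed surface, and quasi-polynomial plans whenever some $K_{3,t}$ is excluded as a minor. On every other minor-closed class, tests chosen from the graph save only a constant factor over exhaustive search in the worst case.

We do not know whether the quasi-polynomial bound of Theorem 3(i) can be made polynomial, or whether Theorem 4 holds for general plans. Our results count oracle tests. Like those of BPIT, our conditioning sets can be large, and we make no claim about finite-sample accuracy.

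## REFERENCES

Abellán, J., Gómez-Olmedo, M., and Moral, S. Some variations on the PC algorithm. *PGM*, 2006.

Anonymous. The Path-Driven Independence Testing (PIT) Algorithm. Manuscript, n.d.

Aprile, M., Fiorini, S., Joret, G., Kober, S., Seweryn, M. T., Weltge, S., and Yuditsky, Y. Integer programs with nearly totally unimodular matrices: the cographic case. *SODA*, 2025. arXiv:2407.09477.

Chambers, E. W., Erickson, J., and Nayyeri, A. Minimum cuts and shortest homologous cycles. *SoCG*, 2009.

Franquesa Monés, M., Zhang, J., and Uhler, C. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

Ganian, R., Korchemna, V., and Szeider, S. Revisiting causal discovery from a complexity-theoretic perspective. *IJCAI*, pp. 3377–3385, 2024.

*Global structure of $K_{3,t}$-minor-free graphs.* Preprint, arXiv:2612.47019.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. Independence properties of directed Markov fields. *Networks*, 20, 1990.

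Meek, C. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

Mohar, B. and Thomassen, C. *Graphs on Surfaces*. Johns Hopkins University Press, 2001.

Mokhtarian, E., Akbari, S., Ghassami, A., and Kiyavash, N. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2021.

Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2000.

Steck, H. and Tresp, V. Bayesian belief networks for data mining. *Workshop on Data Mining and Data Warehousing*, 1999.

van den Heuvel, J. and Wood, D. R. Improper colourings inspired by Hadwiger's conjecture. *Journal of the London Mathematical Society*, 98, 2018.

van 't Hof, P., Paulusma, D., and Woeginger, G. J. Partitioning graphs into connected parts. *Theoretical Computer Science*, 410, 2009.

Zhang, J., Shiragur, K., and Uhler, C. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.

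## A APPENDIX

**Proof of Lemma 2.** Take a DAG whose skeleton is contained in $\mathcal H$ and lacks the link, and fix a topological order. By symmetry, let $X$ precede $Y$. Orient every edge of $\mathcal H$ other than $X-Y$ along this order. Adding edges keeps active paths active, so it suffices to separate $X$ from $Y$ in the resulting DAG.

Let $\mathcal D$ be the set of descendants of the common children of $X$ and $Y$. It is a trigger set. Let $\mathcal U$ be an $(X,Y)$-barrier for it, and consider a covering path.

Suppose that the path meets $\mathcal D$, and take a maximal run of consecutive nodes in $\mathcal D$. No edge points out of $\mathcal D$, so the edges at both ends point into the run. The run thus contains a collider. All descendants of this collider lie in $\mathcal D$, hence outside $\mathcal U$, and the path is inactive.

Suppose that the path avoids $\mathcal D$, and let $B$ be its node next to $Y$. If $B\in\mathcal C$, then $B\in\mathcal U$. Also $B$ precedes $Y$, since otherwise it would be a common child. So $B$ is an observed non-collider. If $B\notin\mathcal C$, two consecutive interior nodes are observed, and one of them is a non-collider. In both cases the path is inactive. $\square$

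**Proof of Lemma 3.** The count of tips below follows a known argument, by which a minimal tree-like separator with many leaves yields a $K_{3,t}$ minor (see van den Heuvel & Wood, 2018). Separators covered by few root paths of a spanning tree also appear in arXiv:2612.47019.

Adjacency refers to $\mathcal H'$. We maintain a partition $(\mathcal L,\mathcal M,\mathcal R)$ of the nodes reachable from $X$ or $Y$ in $\mathcal H'-\mathcal D$, such that

(a) $\mathcal L\supseteq\mathcal L_0$ and $\mathcal R\supseteq\mathcal R_0$ are connected;

(b) $\mathcal V$ is disjoint from $\mathcal D\cup\mathcal M$;

(c) every node of $\mathcal L\cup\mathcal R$ with a neighbor in a different part lies in $\mathcal V$.

These hold initially with $\mathcal L=\mathcal L_0$ and $\mathcal R=\mathcal R_0$. By reachability, every component of $\mathcal M$ is adjacent to $\mathcal L$ or $\mathcal R$. By (c), every neighbor of $\mathcal M$ outside $\mathcal M$ lies in $\mathcal V\cup\mathcal D$. We show that each round can at least halve $|\mathcal M|$.

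*Line 3.* Every node of $\mathcal D$ is joined to $\mathcal Z$ by a path inside $\mathcal D$, and this path avoids $\mathcal V$. So the added components miss $\mathcal D$. An added component that meets $\mathcal M$ is therefore a component of $\mathcal M$. Move it into one of $\mathcal L,\mathcal R$ to which it is adjacent. This preserves (a)–(c).

*Line 4.* The forest now spans $\mathcal H'-\mathcal V$. Each node of $\mathcal M$ has a parent in the forest, which lies in $\mathcal M\cup\mathcal D$. Call $\mathcal S\subseteq\mathcal M$ *closed* if the parent of each of its nodes lies in $\mathcal S\cup\mathcal D$. In that case $\mathcal D\cup\mathcal S$ is a trigger set.

*Line 5.* Choose an inclusion-minimal closed set $\mathcal S$ such that no component of $\mathcal M\setminus\mathcal S$ is adjacent to both $\mathcal L$ and $\mathcal R$. One exists, because $\mathcal M$ itself qualifies. Split $\mathcal M\setminus\mathcal S$ into $\mathcal M_L$, $\mathcal M_R$, and $\mathcal M_0$, the unions of its components adjacent to $\mathcal L$, to $\mathcal R$, and to neither.

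A *tip* is a node of $\mathcal S$ with no forest child in $\mathcal S$. Deleting tips leaves a closed set. By minimality, for each tip $T$, some component of $(\mathcal M\setminus\mathcal S)\cup\{T\}$ is adjacent to both $\mathcal L$ and $\mathcal R$. This component must contain $T$. Hence $T$ has a neighbor in each of the disjoint connected sets $\mathcal L\cup\mathcal M_L$ and $\mathcal R\cup\mathcal M_R$. Its parent lies in the trigger set formed by $\mathcal D$ and the non-tips of $\mathcal S$. By Definition 3, there are at most $w$ tips.

The set $\mathcal S$ is the union of the forest paths that climb from each tip and stop just before the first node of $\mathcal D$. So some branch of line 5 adds exactly $\mathcal S$ to $\mathcal V$. We follow this branch.

If $|\mathcal M_L|\le|\mathcal M_R|$, replace the partition by
$$(\mathcal L,\ \mathcal M_L,\ \mathcal R\cup\mathcal M_R\cup\mathcal S\cup\mathcal M_0).$$
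The third part is connected: each of the paths attaches to $\mathcal R\cup\mathcal M_R$ at its tip, and each component of $\mathcal M_0$ is adjacent to $\mathcal S$. Thus (a) holds, and (b) is clear. For (c), the nodes of $\mathcal S$ are in $\mathcal V$, and those of $\mathcal M_R\cup\mathcal M_0$ have no neighbor in $\mathcal L\cup\mathcal M_L$. A node of the old $\mathcal L\cup\mathcal R$ that now has a neighbor in a different part already had one. The case $|\mathcal M_L|>|\mathcal M_R|$ is symmetric.

Initially $|\mathcal M|<N$, so $\mathcal M$ is empty after $\lceil\log_2N\rceil$ rounds. Every path from $X$ to $Y$ in $\mathcal H'-\mathcal D$ then has an edge between $\mathcal L$ and $\mathcal R$. By (a) and (c), this edge is as required. $\square$

**Proof of Theorem 1.** Fix a trigger set $\mathcal D$ and take $\mathcal Z=\mathcal D\cap\mathcal C$. In each call, follow the branch given by Lemma 3. The lemma applies each time, because the earlier outputs avoid $\mathcal D$. The resulting set $\mathcal U$ satisfies Definition 2(i).

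The paths in Definition 2(ii) are the paths $(X,A,\dots,B,Y)$ of $\mathcal H_0-\mathcal D$. Suppose that one of them has no two consecutive interior nodes in $\mathcal U$. In any call whose graph contains this path, the edge given by Lemma 3 must then be $X-A$ or $B-Y$. It cannot be the edge at an anchored end.

The first call thus gives $A\in\mathcal V_1$ or $B\in\mathcal V_1$. If $A\in\mathcal V_1$, the graph of the second call contains the path, so $B\in\mathcal V_2$. If $B\in\mathcal V_1$, the third call likewise gives $A\in\mathcal V_3$. In either case the graph of the fourth call contains the path. Both ends are anchored in that call, a contradiction.

So $\mathcal U$ is an $(X,Y)$-barrier. The second pass supplies a $(Y,X)$-barrier, and the output is a plan by Lemma 2.

A path in a forest is determined by its ends, so line 5 of Grow has at most $N^{2w}$ choices. It is executed $4\lceil\log_2N\rceil$ times along each combination of branches. There are $2^c$ sets $\mathcal Z$ and two passes, which gives the bound. $\square$

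**Proof of Theorem 2.** Step 3 uses the standard duality between cuts and cycles on a surface (see Chambers et al., 2009). A related count, of the ways in which a connected set with connected complement can meet given nodes, is used by Aprile et al. (2025) for integer programming.

The bound increases with $g$ and $N$. We may therefore assume that $\mathcal H$ is connected and drawn cellularly on a surface of Euler genus $g$. The complement $\bar{\mathcal K}$ of $\mathcal K$ is connected, because the set deleted in line 1 is connected and every remaining component attaches to it. Every edge of $E_0$ has an end in that deleted set, so $|E_0|\le1+(d-1)^2\le d^2$. Euler's formula gives $|E_0|\le3(N+g)$. Thus $|E_0|\le M$.

Fix a trigger set $\mathcal D$. Let $\mathcal L$ be the component of $X$ in $\bar{\mathcal K}\setminus\mathcal D$, and $\mathcal R$ the component of $Y$ in $\mathcal K\setminus\mathcal D$. Let $E\subseteq E_0$ be the set of edges between $\mathcal L$ and $\mathcal R$. It contains the link $X-Y$.

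*Step 1: the ends of $E$ other than $X,Y$ form an $(X,Y)$-barrier.* They avoid $\mathcal D$. Each $Z\in\mathcal C\setminus\mathcal D$ is among them, through the edge $Z-Y$.

Follow a path as in Definition 2(ii), starting from $Y$. Its first step stays in $\mathcal K$. Let $B-A$ be its first edge leaving $\mathcal K$, so that $B\in\mathcal R\setminus\{Y\}$. The node $A$ was deleted in line 1. It is not $X$, because $Y$ is the only neighbor of $X$ in $\mathcal K$. So $A$ is a neighbor of $X$ outside $\mathcal D$, and $A\in\mathcal L$. Thus $A$ and $B$ are consecutive interior nodes joined by an edge of $E$.

*Step 2: $E$ has at most $2(c+g)$ odd faces.* Put $\mathcal D^+=\mathcal X\setminus(\mathcal L\cup\mathcal R)$. A path inside $\mathcal K$ from a node of $\mathcal D^+$ to $Y$ meets $\mathcal D$ before it meets $\mathcal R$. The same holds for $\bar{\mathcal K}$, $X$, and $\mathcal L$. So every component of $\mathcal D^+$ contains a component of $\mathcal D$, and $\mathcal D^+$ has at most $c$ components.

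Let $\mathcal J$ consist of $E$ and spanning trees of $\mathcal L$ and $\mathcal R$, with the inherited drawing. Put $m=|E|\ge1$. By (1), $\mathcal J$ has $f\ge m-g$ regions. Each edge of $E$ has two sides. Contracting the two trees leaves a loopless graph on two nodes, in which every boundary walk has positive even length. Hence each region of $\mathcal J$ borders at least two of the $2m$ sides.

Each component of $\mathcal D^+$ lies within one region, so at most $c$ regions contain a node of $\mathcal D^+$. The number of sides that border these regions is at most
$$2m-2(f-c)\le2(c+g).$$

Since $E_0$ is a cut, no face of $\mathcal H$ is odd for $E_0$. A face that is odd for $E$ therefore borders both an edge of $E$ and an edge of $E_0\setminus E$. The latter has an end in $\mathcal D^+$. This end is not on $\mathcal J$, so it lies in the same region of $\mathcal J$ as the face. The face thus borders one of the sides just counted. Each side borders only one face, which proves the claim.

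By Steps 1 and 2 and Lemma 2, Algorithm 3 outputs a plan.

*Step 3: counting.* Work modulo 2, and let $\mathcal H$ have $e$ edges and $\phi$ faces. The map from an edge set to its odd faces is the incidence map of the dual graph. That graph is connected, so the map has rank $\phi-1$. Its kernel has dimension $e-\phi+1=N-1+g$ and contains the cut space of $\mathcal H$, which has dimension $N-1$.

Both $\mathcal K$ and $\bar{\mathcal K}$ are connected, so the only cuts contained in $E_0$ are $\emptyset$ and $E_0$. The subsets of $E_0$ in the kernel therefore form a space of dimension at most $g+1$. Each system in line 3 thus has at most $2^{g+1}$ solutions.

A face incident with $E_0$ borders at least two sides of edges of $E_0$, so there are at most $M$ such faces. Summing over the sets of faces and the two passes gives the bound. $\square$

**Proof of Lemma 4.** Ganian et al. (2024) relate edge-disjoint paths to the size of separating sets. Here we bound the number of different tests.

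Write the $i$-th bundle as $A_{i,0},\dots,A_{i,k}$. For each $I\subseteq\{1,\dots,k\}$, let $\mathcal G_I$ have the following edges:

- $Y\to V_0$, and $V_{i-1}\to A_{i,0}\to V_i$ for all $i$;
- $V_{i-1}\leftarrow A_{i,j}\to V_i$ for all $i$ and all $j\in I$;
- an edge into $Z$ from $Y$ and from each node of $\mathcal F$, the set consisting of $X$ and its parents;
- a spanning tree of $\mathcal D_0$, directed away from $Z$;
- one edge from $\mathcal D_0$ into $A_{i,j}$ for all $i$ and all $j\in\{1,\dots,k\}\setminus I$.

This is a DAG with skeleton contained in $\mathcal H$. Let $\mathcal G_I^+$ be $\mathcal G_I$ with the edge $Y\to X$ added. Since $Y$ is already an ancestor of $X$, the two DAGs have the same ancestor relation.

A general plan must contain a test $\mathcal P\perp\mathcal Q\mid\mathcal U$ on which they disagree. Let $\mathcal S$ be the set of ancestors of $\mathcal P\cup\mathcal Q\cup\mathcal U$, and compare the two moral graphs on $\mathcal S$ from Lemma 1. They are equal unless $X\in\mathcal S$, and they can differ only in edges between $Y$ and $\mathcal F$. They are also equal if $Z\in\mathcal S$, because all these nodes are parents of $Z$. Hence $X\in\mathcal S$, $Z\notin\mathcal S$, and $Y\notin\mathcal U$. In particular, $\mathcal U$ contains no $A_{i,j}$ with $j\in\{1,\dots,k\}\setminus I$.

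Suppose that each bundle has a node $A_{i,j_i}\notin\mathcal U$ with $j_i\in I$. Then $(Y,A_{1,j_1},\dots,A_{r,j_r})$ is a path in the moral graph for $\mathcal G_I$, because consecutive nodes have a common child that is an ancestor of $X$. This path avoids $\mathcal U$ and ends in the clique $\mathcal F$. So $Y$ is already connected, outside $\mathcal U$, to every node of $\mathcal F\setminus\mathcal U$. The extra edges then cannot change the answer, a contradiction.

It follows that $I=\{j\ge1:A_{i,j}\in\mathcal U\}$ for some $i$. One test therefore serves at most $r$ of the $2^k$ sets $I$. $\square$

**Proof of Theorem 3.** Part (i) follows from Theorem 1, inequality (2), and $\tau^*\le\tau$.

For (ii), the class contains $K_{3,N-2}$. Contracting one node of the side of size $N-2$ into $X$, and deleting the edge $X-V$, gives the graph of Example 2. Its link has the single common neighbor $Z$. Apply Lemma 4 with $r=1$, $V_0=V$, $\mathcal D_0=\{Z\}$, and $k=N-5$. This gives $\tau\ge\tau^*\ge2^{N-5}$. The upper bound holds for every graph. $\square$

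**Proof of Theorem 4.** Draw $c$ parallel arcs between $X$ and $Y$ on the sphere, creating $c$ faces. Add $g$ further arcs between them, each through a new crosscap placed inside a face. Cutting a Möbius band along such an arc leaves one disc. We therefore obtain a cellular drawing on a surface of Euler genus $g$, with $c+g$ arcs and still $c$ faces.

Place a node $Z_j$ in the $j$-th face and join it to every corner of that face. This creates $q=2(c+g)$ triangles, one for each side of an arc, with corners $X$, $Y$, and some $Z_j$. Put $\ell=\lfloor(N-c-2)/(2q)\rfloor$. Inside each triangle, draw a leg at $Z_j$ with $\ell$ pairs $(A_i,B_i)$, as in Example 1. The leg runs toward the opposite side, with its edges to $X$ on one hand and its edges to $Y$ on the other. Delete repeated edges and add isolated nodes to reach $N$ nodes. The common neighbors are exactly the $Z_j$.

Choose a number $p\in\{0,\dots,\ell\}$ separately for each leg, and form a DAG as follows. Include $X\to Z_j\leftarrow Y$ for all $j$. In each leg, direct the path through the first $p$ pairs away from $Z_j$, and include $X\to A_i\to B_i\to Y$ for every $i>p$. Omit all other edges.

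A set that d-separates $X$ from $Y$ must miss the first $p$ pairs of the leg, since they descend from a common child. It must meet every later pair. The set thus determines $p$ for every leg, and $\tau\ge(\ell+1)^q$. Since $\ell+1\ge(N-c-2)/(2q)$, this gives the stated bound. Theorem 2 gives the matching upper bound. $\square$

**Proof of Theorem 5.** We reduce from 3-SAT. As in the reduction of van 't Hof et al. (2009) for disjoint connected subgraphs, a path and a connected set will compete for the literals. Let the formula have $n\ge1$ variables and $m\ge1$ clauses. Build $\mathcal H$ as follows, using new nodes for each bundle.

- Take a triangle $X,Y,Z$, *spine nodes* $S_0,\dots,S_{n+m}$, and the edge $Y-S_0$.
- For each variable $i$, add two *literal nodes* adjacent to $Z$. Join each of them to $S_{i-1}$ by a bundle and to $S_i$ by a bundle.
- Join $S_{n+m}$ to $X$ by a bundle. Make $Z$ adjacent to all bundle nodes created so far.
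- For each clause $j$, join $S_{n+j-1}$ to $S_{n+j}$ by a bundle $\mathcal B_j$. Add a node $Q_j$ adjacent to all of $\mathcal B_j$ and to the literal nodes of the clause.

Then $\mathcal C=\{Z\}$ and $N=\Theta(k(n+m))$ for $k\ge1$.

*Suppose that the formula is satisfiable.* Fix a satisfying assignment. Let $\mathcal D_0$ consist of $Z$, the true literals, and all $Q_j$. This set is connected. The spine nodes, interleaved with the false literals and followed by $X$, form a sequence as in Lemma 4. Hence $\tau^*\ge2^k/(2n+m+1)$.

*Suppose that the formula is unsatisfiable.* We exhibit $8m+2$ sets that include a barrier for every trigger set $\mathcal D$. Each barrier will serve in both directions. If $\mathcal D=\emptyset$, take $\mathcal X\setminus\{X,Y\}$. Otherwise $\mathcal D$ is connected and contains $Z$. If no covering path avoids $\mathcal D$, take the empty set. Now assume that some covering path avoids $\mathcal D$.

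We claim that some $Q_j$ lies outside $\mathcal D$. If not, that path visits every spine node and one literal node of each variable. So $\mathcal D$ contains no spine node and no two opposite literals. A path inside $\mathcal D$ from $Q_j$ to $Z$ cannot enter $\mathcal B_j$, whose other neighbors are spine nodes. It must therefore use a literal of clause $j$. The literals in $\mathcal D$ then satisfy every clause, a contradiction.

Let $j$ be the largest index with $Q_j\notin\mathcal D$. Read from $X$, every covering path that avoids $\mathcal D$ runs down the spine to $S_{n+j}$ and then enters $\mathcal B_j$. In particular, $S_{n+j}\notin\mathcal D$. There are two cases.

- If $S_{n+j-1}\notin\mathcal D$, no node of $\mathcal B_j$ has a neighbor in $\mathcal D$, so $\mathcal B_j$ avoids $\mathcal D$. Then $\mathcal B_j\cup\{S_{n+j}\}$ is a barrier.
- If $S_{n+j-1}\in\mathcal D$, every such path continues to $Q_j$ and then to a literal of clause $j$. Then $Q_j$, together with the literals of the clause outside $\mathcal D$, is a barrier. There are at most seven such sets for each $j$.

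By Lemma 2, $\tau\le8m+2$.

Finally, fix an integer $a>1/\epsilon$ and put $k=(n+m)^a$. The construction takes polynomial time, and $N=\Theta((n+m)^{a+1})$. For all large formulas, $8m+2\le N^\epsilon$ and $2^k/(2n+m+1)\ge2^{N^{1-\epsilon}}$. This proves the hardness claim.

Suppose that a polynomial-delay algorithm always lists a general plan, and lists at most $p(N)$ tests whenever $\tau\le N^\epsilon$, for some polynomial $p$. Run it on $\mathcal H$ until it halts or lists $p(N)+1$ tests. For large formulas, it halts first exactly when the formula is unsatisfiable. This decides 3-SAT in polynomial time. $\square$
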